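\documentclass[11pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{microtype}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\sinv}{s_{\mathrm{inv}}}
\newcommand{\head}[1]{\par\vspace{.15cm}\noindent{\bf #1}}
\newcommand{\step}[1]{\par\vspace{.1cm}\noindent{\em #1}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[The number of stabilizing observables]{On the number of stabilizing observables of a super-linearizable system}
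\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how many observables must be adjoined to a super-linearizable polynomial system on $\R^n$ for it to meet the weighted dependency graph (WDG) condition. If the graph of the observables is required to be invariant, there is no bound when $n\geq 3$. For every $k$, we exhibit a system on $\R^3$ that needs exactly $k$, and neither continuous observables nor a homeomorphic change of variables lowers this number. Among systems on $\R^3$ of degree at most $d$ that have a conserved coordinate and a flow polynomial in time, the worst case is $\log_2 d+O(1)$. If invariance is not required, $2n+1$ observables always suffice.
\end{abstract}

\maketitle

\section{Introduction}

Let $f$ be a polynomial vector field on $\R^n$. The system
\begin{equation}\label{eq:sys}
\dot x=f(x)
\end{equation}
is \emph{super-linearizable} when finitely many polynomial functions of the state, called observables, can be adjoined to $x$ so that the enlarged system is linear. Belabbas and Chen~\cite{BC} found a sufficient condition that can be read off the Jacobian of $f$. It is known as the \emph{WDG condition}, and it says that~\eqref{eq:sys} is a cascade of linear blocks with polynomial couplings. Harshana and Belabbas~\cite{HB} observed that a change of variables can destroy this condition. For a linear system transformed by an elementary automorphism, they restored it with a single \emph{stabilizing observable}.

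Linear systems meet the WDG condition, so every super-linearizable system can be made to meet it with enough observables. The question of this paper is the following: \emph{Is the number of stabilizing observables needed by a super-linearizable system on $\R^n$ bounded in terms of $n$ alone?} A positive answer would be a Whitney embedding theorem for cascades. For linear lifts, the systems $\dot x_1=1$, $\dot x_2=x_1^d$ rule out such a bound, but these are already cascades and say nothing about our question.

The following example shows what can go wrong. With $p=5y_1-y_1^2-ay_0$, let
\begin{equation}\label{eq:first}
\left\{\begin{aligned}
\dot a&=0\\
\dot y_0&=(5-2y_1)(5-2p)-a^2\\
\dot y_1&=a(5-2p).
\end{aligned}\right.
\end{equation}
Then $\dot p=a^3$, so adjoining $p$ produces a cascade in the order $a,p,y_1,y_0$. For small $a>0$, the trajectory starting at $(a,0,0)$ travels far away, comes back to a fixed bounded region near time $1/a$, and comes back again near time $5/a^3$. We will see that no three-dimensional system meeting the WDG condition behaves in this way. In general, each further time scale at which a trajectory returns costs one further dimension.

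\head{Two Kinds of Lifts.} The definition of a lift in~\cite{HB} asks that the added variables equal $p(x)$ at time zero. In the lifts constructed in~\cite{BC,HB}, as in the one above, they equal $p(x(t))$ at all times. We call such lifts \emph{invariant}; they embed the flow of $f$ in the flow of the larger system. The two notions give the same class of super-linearizable systems, but they give opposite answers to our question.

\head{Our Contribution.} Our main result is that the answer is negative for invariant lifts as soon as $n\geq3$. For each $k$ we construct a system on $\R^3$, of degree $2^{k+1}-1$, that needs exactly $k$ stabilizing observables. The lower bound is topological: it holds for continuous observables and after any homeomorphism of $\R^3$.

These systems have a conserved coordinate and a flow that is polynomial in time. Our second result is that, within this class on $\R^3$, they are the worst possible for their degree, up to two observables.

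Third, we show that the answer is positive if invariance is dropped. Then $2n+1$ observables always suffice. For flows polynomial in time $n+1$ suffice, and this is optimal for $n\geq3$. Along the way we answer a question of~\cite{HB}: the image of a system meeting the WDG condition under a polynomial automorphism needs at most $n$ stabilizing observables, and this is optimal for $n\geq2$.

\head{Related Works.} The number of observables in \emph{linear} lifts was studied by Belabbas~\cite{B} and by Ko and Belabbas (see the account in~\cite{HB}). Lower bounds for linear lifts do not carry over to cascades.

The closest results are in affine algebraic geometry, where flows polynomial in time appear as actions of the additive group. Such a flow meeting the WDG condition is triangular in suitable linear coordinates. Bass~\cite{Bass} found an action in dimension three that no polynomial automorphism makes triangular, and Popov~\cite{Popov} did so in all dimensions $n\geq3$. In particular, Bass's example already answers the closing question of~\cite{HB} in the negative, although a single observable repairs it. Kraft and Zaidenberg~\cite{KZ} gave an obstruction that persists when constant variables are added, and triangulability in dimension three is treated algorithmically in~\cite{BEE}. These works concern whether a system is itself conjugate to a cascade.

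In the other direction, embeddings into triangular systems arise from Freudenburg's degree resolutions~\cite{F} and from Dubouloz's embeddings of Danielewski surfaces~\cite{Dub}. The trajectories we use lie on such a surface. These constructions give upper bounds on the dimension of the cascade. We know of no earlier result showing that the least such dimension is unbounded for fixed $n$.

\head{Notation and Conventions.} Following~\cite{HB}, $\cP_n$ is the set of polynomial vector fields on $\R^n$, and $\cS_n$ and $\cW_n$ are the subsets of those that are super-linearizable and of those that meet the WDG condition. The flow of $f$ is $e^{tf}$, the Lie derivative along $f$ is $\cL_f$, and $\Pi_n$ is the projection onto the first $n$ coordinates. We write $\cN_n\subset\cS_n$ for the set of fields whose flow is polynomial in $(t,x)$, that is, for which $\cL_f$ is locally nilpotent on $\R[x]$. If $\phi$ is a polynomial automorphism, $\phi_*f$ is the field $f$ written in the variables $\phi(x)$. An automorphism is \emph{tame} if it is a composition of affine maps and of maps that add to one coordinate a polynomial in the others.

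\section{Background and Statement of the main results}

\begin{definition}[Lifts and invariant lifts]
Let $f\in\cP_n$, $F\in\cP_{n+k}$, and let $p:\R^n\to\R^k$ be polynomial. We call $F$ a \emph{lift} of $f$ by the $k$ observables $p$ if
\[
\Pi_n\,e^{tF}(x_0,p(x_0))=e^{tf}x_0\quad\text{for all }x_0\in\R^n,\ t\geq0 .
\]
The lift is \emph{invariant} if $e^{tF}(x_0,p(x_0))=(e^{tf}x_0,\,p(e^{tf}x_0))$ for all such $x_0$ and $t$. The field $f$ is \emph{super-linearizable} if it has a linear lift.
\end{definition}

Thus $F$ is an invariant lift exactly when the polynomial identity $\cL_f(x,p)=F(x,p)$ holds.

\begin{definition}[WDG condition~\cite{BC}]
The weighted dependency graph of $F\in\cP_N$ has nodes $z_1,\dots,z_N$ and, whenever $\partial F_j/\partial z_i\neq0$, an edge from $z_i$ to $z_j$ with that weight. Self-loops are included. We write $F\in\cW_N$ if, for every cycle, the product of its weights is constant.
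\end{definition}

\begin{definition}[Number of stabilizing observables]
For $f\in\cS_n$, let $s(f)$ be the least $k$ such that $f$ has a lift in $\cW_{n+k}$, and let $\sinv(f)$ be the least $k$ such that $f$ has an invariant lift in $\cW_{n+k}$.
\end{definition}

If $f$ has a linear lift with characteristic polynomial $\chi$, then $\chi(\cL_f)x_i=0$ for all $i$. The polynomials $\cL_f^jx_i$ therefore span a finite-dimensional space, and completing $x_1,\dots,x_n$ to a basis of it gives an invariant linear lift. Hence $s(f)\leq\sinv(f)<\infty$.

Our main result is the following.

\begin{theorem}\label{thm:main}
For every $k\geq0$ there is a divergence-free field $f_k\in\cN_3$, of degree $2^{k+1}-1$ and with zero first component, such that:
\begin{enumerate}
\item $\sinv(f_k)=k$;
\item if $F\in\cW_N$ and $\iota:\R^3\to\R^N$ is a proper continuous map with $\iota\circ e^{tf_k}=e^{tF}\circ\iota$ for all $t\geq0$, then $N\geq k+3$.
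\end{enumerate}
\end{theorem}

Item (2) applies to $\iota=(\phi,p)$ for any homeomorphism $\phi$ of $\R^3$ and any continuous $p$.

\begin{corollary}\label{cor:dim}
We have $\sinv\leq2$ on $\cS_2$, whereas $\sinv$ is unbounded on $\cN_n$ for every $n\geq3$.
\end{corollary}

The growth rate in Theorem~\ref{thm:main} is the right one for its class.

\begin{theorem}\label{thm:log}
If $f\in\cN_3$ has zero first component and degree at most $d$, where $d\geq1$, then $\sinv(f)\leq\lfloor\log_2d\rfloor+2$. Consequently, the maximum of $\sinv$ over these fields lies between $\lfloor\log_2(d+1)\rfloor-1$ and $\lfloor\log_2d\rfloor+2$.
\end{theorem}

Without invariance, there is a bound independent of the degree.

\begin{theorem}\label{thm:weak}
Every $f\in\cS_n$ satisfies $s(f)\leq2n+1$. Every $f\in\cN_n$ satisfies $s(f)\leq n+1$, and for each $n\geq3$ equality holds for some $f\in\cN_n$.
\end{theorem}

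The last statement answers the question, raised in~\cite[Section~4]{HB}, of whether a few observables restore the WDG condition after an automorphism.

\begin{proposition}\label{prop:aut}
If $f\in\cW_n$ and $\phi$ is a polynomial automorphism, then $\sinv(\phi_*f)\leq n$. For each $n\geq2$ there are a linear $f$ and a tame $\phi$ with $s(\phi_*f)=\sinv(\phi_*f)=n$.
\end{proposition}

\subsection{The systems $f_k$}\label{ssec:fk}
Put $r=k+1$ and $q(y)=5y-y^2$. Denote the coordinates of $\R^3$ by $(a,y_0,y_1)$, and define polynomials $y_2,\dots,y_{r+1}$ by
\begin{equation}\label{eq:rec}
y_{i+1}=q(y_i)-a^{2^{i-1}}y_{i-1},\qquad 1\leq i\leq r .
\end{equation}
This is a composition of H\'enon maps that degenerate at $a=0$; polynomials of this type were studied by Berson~\cite{Berson}. With $H=y_{r+1}$, the field $f_k$ is
\[
\dot a=0,\qquad \dot y_0=\frac{\partial H}{\partial y_1},\qquad \dot y_1=-\frac{\partial H}{\partial y_0}.
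\]
It is divergence-free. By induction, $y_i$ has degree $2^{i-1}$ for $i\geq 1$ and contains the monomial $y_1^{2^{i-1}}$. Hence $f_k$ has degree $2^r-1$. The field $f_1$ is~\eqref{eq:first}.

\section{Proof of the main results}

We first record two facts about the WDG condition. The first is contained in the proof of~\cite[Theorem~1]{BC}. The second is a global, polynomial version of the Poincar\'e--Dulac normal form.

\begin{lemma}\label{lem:block}
If $F\in\cW_N$, the variables can be partitioned into blocks $\zeta_1,\zeta_2,\dots$ so that
\[
\dot\zeta_l=A_l\zeta_l+g_l(\zeta_1,\dots,\zeta_{l-1}),
\]
with $A_l$ constant and $g_l$ polynomial. In particular, $F$ is complete.
\end{lemma}

\begin{proof}
Take as blocks the strongly connected components of the graph, ordered so that no edge goes backward. An edge inside a component lies on a cycle. Its weight thus divides a nonzero constant, and is constant.
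\end{proof}

\begin{lemma}\label{lem:normal}
If $F\in\cW_N$, a polynomial automorphism of $\C^N$ brings $F$ to the form
\begin{equation}\label{eq:normal}
\dot z_i=\lambda_iz_i+g_i(z_1,\dots,z_{i-1}),\qquad 1\leq i\leq N,
\end{equation}
where every monomial of $g_i$ has weight $\lambda_i$. Here the weight of $z^\alpha$ is $\sum_j\alpha_j\lambda_j$.
\end{lemma}

\begin{proof}
Triangularizing the matrices $A_l$ gives~\eqref{eq:normal} without the condition on weights. Suppose that $g_1,\dots,g_{i-1}$ satisfy this condition. On the polynomials in $z_1,\dots,z_{i-1}$ of weight $\mu$, the operator $\cL_F$ is $\mu$ plus the locally nilpotent operator $\sum_{j<i}g_j\partial_{z_j}$. So $\cL_F-\lambda_i$ is invertible on them if $\mu\neq\lambda_i$, and we can write $g_i=g_i^0+(\cL_F-\lambda_i)h$ with $g_i^0$ of weight $\lambda_i$ and $h\in\C[z_1,\dots,z_{i-1}]$. Replacing $z_i$ by $z_i-h$ replaces $g_i$ by $g_i^0$ and preserves the form~\eqref{eq:normal}.
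\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
The proof has two parts. We show that a system in $\cW_N$ whose trajectories return at $N-1$ widely separated times cannot make large excursions before the first return. We then show that $f_k$ makes such excursions and has $k+1$ returns.

\begin{proposition}\label{prop:return}
Let $F\in\cW_N$ with $N\geq2$. Consider a sequence of trajectories $z(t)$ of $F$, each with positive times $T_1,\dots,T_{N-1}$, such that
\[
T_1\to+\infty\qquad\text{and}\qquad T_{j+1}\geq T_j^2\quad(1\leq j\leq N-2).
\]
If $z(0),z(T_1),\dots,z(T_{N-1})$ are bounded along the sequence, then so is $\max_{0\leq t\leq T_1}|z(t)|$.
\end{proposition}

\begin{proof}
All estimates below are uniform along the sequence. We may assume that $T_1\geq1$, and we put $T=T_{N-1}$. Polynomial automorphisms preserve boundedness, so we may use the coordinates of Lemma~\ref{lem:normal}. Call $z_i$ \emph{central} if $\operatorname{Re}\lambda_i=0$.

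\step{Step 1: the non-central coordinates.} The derivation $G=\sum_i g_i\partial_{z_i}$ is locally nilpotent and preserves weights. Fix $\delta$ with $G^{\delta+1}z_i=0$ for all $i$. The functions $w_i(t)=e^{-\lambda_it}z_i(t)$ satisfy $\dot w_i=g_i(w)$, so their $j$th derivatives are $(G^jz_i)(w(t))=e^{-\lambda_it}(G^jz_i)(z(t))$. Taylor's formula at a time $\tau$ gives
\[
z_i(t)=e^{\lambda_i(t-\tau)}\sum_{j=0}^{\delta}\frac{(t-\tau)^j}{j!}\,(G^jz_i)(z(\tau)).
\]
Since $z(0)$ and $z(T)$ are bounded,
\begin{equation}\label{eq:est}
|z_i(t)|\leq C\,(1+|t-\tau|)^{\delta}\,e^{(t-\tau)\operatorname{Re}\lambda_i}\qquad\text{for }\tau\in\{0,T\}.
\end{equation}
Taking $\tau=0$ if $\operatorname{Re}\lambda_i<0$ and $\tau=T$ if $\operatorname{Re}\lambda_i>0$, we see that the non-central coordinates are bounded on $[0,T]$.

\step{Step 2: the central subsystem.} On $[0,T]$, estimate~\eqref{eq:est} gives $w_i=O(T^\delta)$ for all $i$, and $w_i=O(T^\delta e^{-T\operatorname{Re}\lambda_i})$ if $\operatorname{Re}\lambda_i>0$. Let $z_i$ be central. The weight of a monomial of $g_i$ has zero real part. If the monomial contains a non-central variable, it therefore contains some $z_j$ with $\operatorname{Re}\lambda_j>0$, and its value at $w(t)$ is exponentially small in $T$. List the functions $w_i$ with $z_i$ central, in their original order, as $v_1,\dots,v_c$, where $c\leq N$. Then
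\begin{equation}\label{eq:central}
\dot v_j=h_j(v_1,\dots,v_{j-1})+O(T^{-2})\quad\text{on }[0,T],
\end{equation}
for fixed polynomials $h_j$. For central coordinates $|w_i|=|z_i|$. So each $v_j$ is bounded at the times $0,T_1,\dots,T_{N-1}$, and it remains to bound it on $[0,T_1]$.

\step{Step 3: one time scale per coordinate.} The polynomial $h_1$ is a constant. It is zero, because $v_1(T)-v_1(0)$ is bounded and $T\to\infty$. Thus $\dot v_1=O(T^{-2})$ on $[0,T]$. We claim that, for $2\leq j\leq c$,
\begin{equation}\label{eq:slow}
\dot v_j=O(1/T_{N+1-j})\quad\text{on }[0,T_{N+1-j}].
\end{equation}
Fix $j$, assume~\eqref{eq:slow} for the indices $2,\dots,j-1$, and put $\tau=T_{N+1-j}$. We have $T\geq\tau$, and $T_{N+1-i}\geq\tau^2$ for $2\leq i<j$. Hence $\dot v_i=O(\tau^{-2})$ on $[0,\tau]$ for all $i<j$. On that interval, $v_1,\dots,v_{j-1}$ are therefore bounded and vary by $O(1/\tau)$. Since $h_j$ is Lipschitz on bounded sets, \eqref{eq:central} shows that $\dot v_j$ also varies by $O(1/\tau)$ on $[0,\tau]$. Its mean value there is $(v_j(\tau)-v_j(0))/\tau=O(1/\tau)$. This proves~\eqref{eq:slow}.

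As $c\leq N$, we obtain $\dot v_j=O(1/T_1)$ on $[0,T_1]$ for every $j$, so $v_j$ is bounded there.
\end{proof}

We now turn to $f_k$, with the notation of Section~\ref{ssec:fk}.

\begin{lemma}\label{lem:upper}
Along $f_k$ we have $\dot H=0$ and $\dot y_r=a^{2^r-1}$. The $k$ observables $y_2,\dots,y_r$ give an invariant lift whose graph has no cycle. In particular, $f_k\in\cN_3$ and $\sinv(f_k)\leq k$.
\end{lemma}

\begin{proof}
Let $\{g,h\}=\partial_{y_0}g\,\partial_{y_1}h-\partial_{y_1}g\,\partial_{y_0}h$, so that $\dot g=\{g,H\}$. By~\eqref{eq:rec}, $\{y_i,y_{i+1}\}=a^{2^{i-1}}\{y_{i-1},y_i\}$, whence $\{y_i,y_{i+1}\}=a^{2^i-1}$. This proves the first sentence. Define
\[
K_{r+1}=0,\qquad K_r=1,\qquad K_{i-1}=q'(y_i)K_i-a^{2^i}K_{i+1}\quad(1\leq i\leq r).
\]
Then $K_i$ is a polynomial in $a,y_{i+1},\dots,y_r$. Differentiating~\eqref{eq:rec} gives $a^{2^{i-1}}\dot y_{i-1}=q'(y_i)\dot y_i-\dot y_{i+1}$, and descending induction yields $\dot y_i=a^{2^i-1}K_i$ for $0\leq i\leq r$. So in the list $a,y_r,y_{r-1},\dots,y_0$, the derivative of each entry is a polynomial in the preceding ones.
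\end{proof}

\begin{lemma}\label{lem:times}
Let $\gamma_a$ be the trajectory of $f_k$ starting at $(a,0,0)$. As $a\to0^+$, there are times
\[
T_\ell\sim5^{\,1+\ell-r}\,a^{\,1-2^\ell},\qquad1\leq\ell\leq r,
\]
such that each $\gamma_a(T_\ell)$ stays bounded, while $\max_{0\leq t\leq T_1}|\gamma_a(t)|\to\infty$.
\end{lemma}

\begin{proof}
All the $y_i$ vanish at $(a,0,0)$, so $H=0$ and $y_r=a^{2^r-1}t$ along $\gamma_a$. For $a\neq0$, running~\eqref{eq:rec} backward recovers $(y_0,y_1)$ from $(y_r,H)$. Hence $\gamma_a$ passes through \emph{every} point $(a,y_0,y_1)$ at which $H=0$, and it does so at the time $y_r/a^{2^r-1}$.

At $a=0$ we have $y_{i+1}=q(y_i)$ for $i\geq1$, so $H=q^{\circ r}(y_1)$, the $r$th iterate of $q$. Every point of $[0,5]$ has two real preimages under $q$, both in $[0,5]$, and the only critical value of $q$ is $25/4\notin[0,5]$. Therefore all zeros of $q^{\circ r}$ are real and simple.

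Fix $\ell$ and choose $c\in[0,5]$ with $q^{\circ(\ell-1)}(c)=5$. Since $q(5)=q(0)=0$, the point $c$ is a zero of $q^{\circ r}$. The implicit function theorem gives $c(a)\to c$ with $H(a,0,c(a))=0$. Let $T_\ell$ be the time at which $\gamma_a$ passes through $(a,0,c(a))$. At this point $y_\ell\to5$, and $y_i\to0$ for $i>\ell$. We claim that, at this point,
\begin{equation}\label{eq:ratio}
y_i=\big(\tfrac15+o(1)\big)\,a^{2^{i-1}}y_{i-1}\qquad\text{for }\ell<i\leq r.
\end{equation}
We argue by descending induction. We have $y_{i+1}=o(1)\,y_i$: for $i=r$ because $y_{r+1}=0$, and otherwise by the inductive hypothesis. Then~\eqref{eq:rec} reads $(5+o(1))\,y_i=a^{2^{i-1}}y_{i-1}$, which is~\eqref{eq:ratio}. It follows that $y_r\sim5^{1+\ell-r}a^{2^r-2^\ell}$, and this gives the asymptotics of $T_\ell$.

Finally, pick $b\in(0,5)$ with $q^{\circ r}(b)\neq0$. On $[0,T_1]$ the coordinate $y_1$ goes from $0$ to $5+o(1)$, so $\gamma_a$ meets a point $(a,y_0(a),b)$ in that interval. If $y_0(a)$ were bounded along some sequence $a\to0^+$, the equation $H=0$ would give $q^{\circ r}(b)=0$ in the limit. Hence $|y_0(a)|\to\infty$.
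\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $F$ and $\iota$ be as in (2), and suppose that $N\leq k+2=r+1$. After appending constant coordinates, we may assume that $N=r+1$. The times of Lemma~\ref{lem:times} satisfy $T_1\to\infty$ and $T_\ell^2/T_{\ell+1}=O(a)$. Since $\iota$ is continuous, the trajectories $\iota\circ\gamma_a$ of $F$ are bounded at the times $0,T_1,\dots,T_r$. By Proposition~\ref{prop:return}, applied along a sequence $a\to0^+$, they are bounded on $[0,T_1]$. Since $\iota$ is proper, so are the $\gamma_a$. This contradicts Lemma~\ref{lem:times} and proves (2). Applied to $\iota(x)=(x,p(x))$, item (2) gives $\sinv(f_k)\geq k$, and Lemma~\ref{lem:upper} completes the proof of (1).
\end{proof}

\begin{remark}
Step 3 uses only that the couplings are locally Lipschitz. Item (2) thus also holds for targets of the form $\dot z_i=g_i(z_1,\dots,z_{i-1})$ with locally Lipschitz $g_i$.
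\end{remark}

\begin{remark}
The obstructions of~\cite{Bass,Popov,KZ} come from the set of equilibria, whereas ours needs no equilibrium. Extend $f_k$ to $\R^4$ by $\dot x_4=H$. An equilibrium would require $a=0$ and a multiple zero of $q^{\circ r}$, so there is none. The curves $(\gamma_a,0)$ are trajectories of the extended field, and the same proof shows that it has $\sinv\geq k-1$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:log}}\label{ssec:log}
The lower bound on the maximum follows from Theorem~\ref{thm:main}. For the upper bound we may assume that $f\neq0$. Denote the coordinates by $(a,x,y)$, and put $R=\R[a]$, $K=\R(a)$, $B=R[x,y]$ and $D=\cL_f$. Then $D$ is a nonzero locally nilpotent $R$-derivation of $B$. For $b\neq0$, let $\deg_Db$ be the largest $j$ with $D^jb\neq0$. We use two known results on such derivations, valid for any principal ideal domain $R\supset\Q$ with fraction field $K$. They are needed only for this theorem.

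\begin{itemize}
\item (Daigle and Freudenburg~\cite{DF}.) There are $P\in B$, $\alpha\in R[P]$ and $Q\in K[x,y]$ with $\ker D=R[P]$, $K[x,y]=K[P,Q]$ and $D=\alpha\,(P_x\partial_y-P_y\partial_x)$.
\item (Ben Khaddah, El Kahoui and Ouali~\cite{BEO}.) The ring $B$ is a free module over $\ker D$, with a basis $(e_j)_{j\geq0}$ such that $\deg_De_j=j$. We normalize $e_0=1$.
\end{itemize}

Since $DQ$ is a nonzero element of $K[P]$, the function $\deg_D$ is the degree in $Q$. The $e_j$ also form a $K[P]$-basis of $K[P][Q]$, so their leading coefficients in $Q$ lie in $K\setminus\{0\}$. In particular, $K[x,y]=K[P,e_1]$. If $\deg_Dx>0$, then
\[
\deg_Dx=[K(P,Q):K(P,x)]=[K(x,y):K(x,P)]=\deg_yP\leq d+1,
\]
and likewise for $y$. Hence
\begin{equation}\label{eq:degD}
\deg_D(Dx)\leq d,\qquad\deg_D(Dy)\leq d .
\end{equation}

The next lemma solves the problem at one prime of $R$. It is proved in Appendix~\ref{app:key}. We write $R_\pi$ for the localization of $R$ at the prime ideal $(\pi)$, and we set $e_\infty=0$.

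\begin{lemma}\label{lem:key}
For each prime $\pi$ of $R$ there are $d_0=1,d_1,d_2,\ldots$ in $\N\cup\{\infty\}$, with $d_{i+1}\geq2d_i$, such that $R_\pi[P,e_{d_0},\dots,e_{d_i}]$ contains every $b\in B$ with $\deg_Db<d_{i+1}$.
\end{lemma}

We now treat all primes at once. Write $d_i(\pi)$ for the numbers of the lemma, and put $m=\lfloor\log_2d\rfloor$. The ring $C_0=R[P,e_1]$ is stable under $D$, because $De_1\in R[P]$. Choose a nonzero squarefree $h\in R$ with $B\subset C_0[1/h]$. Then choose $\nu$ such that $h^\nu e_{d_i(\pi)}\in C_0$ for all $i\leq m$ and all monic primes $\pi\mid h$. Define $u_0=e_1$ and, for $1\leq i\leq m$,
\[
u_i=\sum_{\pi\mid h}(h/\pi)^\nu\,e_{d_i(\pi)},\qquad C_i=R[P,u_0,\dots,u_i].
\]
We claim that
\begin{equation}\label{eq:chain}
Du_i\in C_{i-1}\quad(1\leq i\leq m),\qquad Dx,\,Dy\in C_m .
\end{equation}
Membership in an $R$-submodule of $B$ can be tested after localizing at each prime $\pi$. If $\pi\nmid h$, then $B\subset(C_0)_\pi$ and there is nothing to prove. Let $\pi\mid h$. The terms of $u_i$ indexed by the other primes lie in $(C_0)_\pi$, and so do their derivatives. The remaining term is $e_{d_i(\pi)}$ times a unit of $R_\pi$. Therefore
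\[
(C_i)_\pi=R_\pi[P,e_{d_0(\pi)},\dots,e_{d_i(\pi)}].
\]
As $D$ lowers $\deg_D$, Lemma~\ref{lem:key} gives $Du_i\in(C_{i-1})_\pi$. Since $d_{m+1}(\pi)\geq2^{m+1}>d$, the same lemma and~\eqref{eq:degD} give $Dx,Dy\in(C_m)_\pi$. This proves~\eqref{eq:chain}.

So in the list $a,P,u_0,\dots,u_m,x,y$, the derivative of each entry is a polynomial in the preceding ones. This is an invariant lift by $m+2$ observables whose graph has no cycle. \qed

\subsection{Proofs of Proposition~\ref{prop:aut} and Corollary~\ref{cor:dim}}
The lower bounds on $s$ rest on the following lemma, proved in Appendix~\ref{app:coord}. It provides coordinates none of which can appear early in a cascade.

\begin{lemma}\label{lem:coord}
Let $n\geq2$ and let $f\in\cN_n$ be nonzero. There is a tame automorphism $\phi$ such that every lift of $\phi_*f$ in $\cW_{n+k}$ has $k\geq n$, and is invariant if $k=n$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:aut}]
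Let $y=\phi(x)$ and take the observables $u=\phi^{-1}(y)$. The system $\dot u=f(u)$, $\dot y=(\cL_f\phi)(u)$ is an invariant lift of $\phi_*f$. No edge leaves a node $y_i$, so its cycles are those of $f$, and it lies in $\cW_{2n}$. For the second statement, apply Lemma~\ref{lem:coord} to $f(x)=Ax$ with $A$ nilpotent and nonzero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
Bass and Meisters~\cite{BM} classified, up to polynomial automorphism, the planar fields whose flow is polynomial in the initial state. These include $\cS_2$, and all their normal forms lie in $\cW_2$. Proposition~\ref{prop:aut} then gives $\sinv\leq2$ on $\cS_2$.

For $n\geq3$, let $f_{k,n}\in\cN_n$ be $f_k$ with $n-3$ constant coordinates appended, and let $\phi$ be any polynomial automorphism. An invariant lift of $\phi_*f_{k,n}$, restricted to $\phi(\R^3\times\{0\})$, provides a map $\iota$ as in Theorem~\ref{thm:main}(2). Hence
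\begin{equation}\label{eq:kn}
\sinv(\phi_*f_{k,n})\geq k+3-n,
\end{equation}
which is unbounded in $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weak}: lifts that need not be invariant}
A lift that is not invariant can store the initial state and run a clock. If $f\in\cN_n$, write $e^{tf}x_0=\Phi(x_0,t)$ with $\Phi$ polynomial. The system
\[
\dot\xi=0,\qquad\dot\theta=1,\qquad\dot x=\partial_\theta\Phi(\xi,\theta),
\]
initialized at $(\xi,\theta)=(x_0,0)$, is a lift whose graph has no cycle. So $s(f)\leq n+1$.

For $n\geq3$, take $k$ with $k+3>2n$ and apply Lemma~\ref{lem:coord} to $f_{k,n}$. A lift of $\phi_*f_{k,n}$ that meets the WDG condition with at most $n$ observables would be invariant, contrary to~\eqref{eq:kn}. Hence $s(\phi_*f_{k,n})=n+1$.

For a general $f\in\cS_n$ we must also generate the exponentials that occur in the flow. The derivation $\cL_f$ is locally finite, so $\C[x]=\bigoplus_\lambda B_\lambda$ is the sum of its generalized eigenspaces. They satisfy $B_\lambda B_\mu\subset B_{\lambda+\mu}$ and $\overline{B_\lambda}=B_{\bar\lambda}$. The operator $S$ acting as $\lambda$ on $B_\lambda$ is thus a derivation with real coefficients.

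\step{Claim.} There is a real $n\times n$ matrix $\Lambda$, with eigenvalues $\lambda_1,\dots,\lambda_n$, such that $B_\lambda\neq0$ implies $\lambda\in\N\lambda_1+\dots+\N\lambda_n$, where $\N=\{0,1,\dots\}$.

\vspace{.1cm}
To prove this, let $Y\subset\C^n$ be the common zero set of the $B_\lambda$ with $\lambda\neq0$. Take finitely many homogeneous generators of the graded algebra $\C[x]$. Their degrees generate a free abelian group, so there is a homomorphism from this group to $\Z$ that kills none of their nonzero degrees. The resulting $\Z$-grading defines an algebraic action of $\C^*$ on $\C^n$ with fixed set $Y$. A complex variety with an algebraic $\C^*$-action has the same Euler characteristic as its fixed set~\cite{BB}, so $Y$ has Euler characteristic $1$. As this is odd, complex conjugation cannot act freely on $Y$. Hence $Y$ has a real point. The maximal ideal $\fm$ of this point contains the image of $S$, so $S$ preserves all powers of $\fm$. Let $\Lambda$ be the matrix of $S$ on $\fm/\fm^2$ in a real basis. A nonzero $b\in B_\lambda$ lies in $\fm^j\setminus\fm^{j+1}$ for some $j\geq0$. Then $\lambda$ is an eigenvalue of $S$ on $\fm^j/\fm^{j+1}=\operatorname{Sym}^j(\fm/\fm^2)$, which proves the claim.

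The entries of $e^{tf}x_0$ are finite sums of terms $e^{\lambda t}$ times a polynomial in $(x_0,t)$, with $B_\lambda\neq0$. Choose a left eigenvector of $\Lambda$ for each $\lambda_i$, and choose $\eta_0\in\R^n$ annihilated by none of them. Then each $e^{\lambda_it}$ is a complex linear function of $e^{t\Lambda}\eta_0$. Using the claim and taking real parts, we obtain a real polynomial map $\Phi$ with $e^{tf}x_0=\Phi(x_0,t,e^{t\Lambda}\eta_0)$. The system
\[
\dot\xi=0,\qquad\dot\theta=1,\qquad\dot\eta=\Lambda\eta,\qquad
\dot x=\partial_\theta\Phi(\xi,\theta,\eta)+\partial_\eta\Phi(\xi,\theta,\eta)\,\Lambda\eta,
\]
initialized at $(\xi,\theta,\eta)=(x_0,0,\eta_0)$, is a lift of $f$. Its cycles involve only $\eta$ and have constant weights. Hence $s(f)\leq2n+1$. \qed

\section{Conclusion and Future Work}

Invariant lifts place the super-linearizable systems on $\R^3$ in an infinite hierarchy above the WDG condition. Every value of $\sinv$ occurs, and no homeomorphic change of variables lowers it for the systems $f_k$. In particular, allowing automorphisms together with a bounded number of observables, in an invariant lift, does not turn the WDG condition into a necessary one when $n\geq3$. If invariance is dropped, $2n+1$ observables do make it necessary.

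Two quantitative questions remain. Theorem~\ref{thm:log} assumes a conserved coordinate and a flow polynomial in time; we do not know whether $\sinv$ is logarithmic in the degree on all of $\cS_3$, or on $\cS_n$ for fixed $n$. Also, for $n\geq3$ the maximum of $s$ on $\cS_n$ lies between $n+1$ and $2n+1$, and we have not determined its value.

\appendix

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

The argument follows MacLane's construction of key polynomials~\cite{ML}. We keep the notation of Section~\ref{ssec:log}. A bar denotes reduction modulo $\pi$. The domain $\bar B=(R/\pi R)[x,y]$ is free over $R[P]/\pi R[P]$, with basis $(\bar e_j)$. Let $L$ be the fraction field of $R[P]/\pi R[P]$, and let $V_j$ be the $L$-span of $\bar e_0,\dots,\bar e_{j-1}$ in the fraction field of $\bar B$. Then $\dim_LV_j=j$.

Given integers $1=d_0<\dots<d_i$, each dividing the next, write $j\geq0$ uniquely as $j=\sum_{l\leq i}j_ld_l$, with $0\leq j_l<d_{l+1}/d_l$ for $l<i$, and set $M_j=\prod_{l\leq i}e_{d_l}^{\,j_l}$. Then $\deg_DM_j=j$, so $M_j$ is $\gamma_je_j$ plus an $R[P]$-combination of $e_0,\dots,e_{j-1}$. Comparing leading coefficients in $Q$ shows that $\gamma_j\in R[P]\cap K=R$. We construct the $d_i$ inductively so that
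\begin{itemize}
\item[(a)] $\pi\nmid\gamma_j$ for $j<d_i$;
\item[(b)] $V_{d_i}$ is a field.
\end{itemize}
Both hold for $d_0=1$.

Assume (a) and (b). Let $d_{i+1}$ be the least $j$ with $\pi\mid\gamma_j$, or $\infty$ if there is none. Since $M_{d_i}=e_{d_i}$, we have $d_{i+1}>d_i$. For $j<d_{i+1}$, the element $\gamma_j$ is a unit of $R_\pi$. So the $M_j$ and the $e_j$ with $j<d_{i+1}$ span the same $R_\pi[P]$-module, which gives the inclusion stated in the lemma. If $d_{i+1}=\infty$, we set all later terms equal to $\infty$ and are done.

Otherwise, write $d_{i+1}=c\,d_i+\rho$ with $c\geq1$ and $0\leq\rho<d_i$, and put $e=\bar e_{d_i}$. The $\bar M_j$ with $j<d_{i+1}$ form a basis of $V_{d_{i+1}}$, so
\[
V_{d_{i+1}}=W\oplus V_\rho\,e^c,\qquad\text{where }W=\bigoplus_{l<c}V_{d_i}\,e^l .
\]
Since $\pi\mid\gamma_{d_{i+1}}$, the element $\bar M_{d_{i+1}}=\bar M_\rho\,e^c$ lies in $V_{d_{i+1}}$. Thus $(\bar M_\rho-v)\,e^c\in W$ for some $v\in V_\rho$. By (a), $\bar M_\rho-v$ is a nonzero element of $V_{d_i}$, and by (b) it follows that $e^c\in W$. If $\rho>0$, then $1\in V_\rho$, which contradicts the direct sum above. Hence $\rho=0$. So $d_i$ divides $d_{i+1}$, and $d_{i+1}\geq2d_i$.

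Moreover, $V_{d_{i+1}}=W=V_{d_i}[e]$ is a domain of finite dimension over $L$, hence a field. This is (b) at the next stage. Appending $d_{i+1}$ to the list does not change the $M_j$ with $j<d_{i+1}$, so (a) holds at the next stage as well. \qed

\section{Proof of Lemma~\ref{lem:coord}}\label{app:coord}

\step{Choice of coordinates.} For $b\in\R[x]$, write $b(t)=\sum_jt^j\cL_f^jb/j!\in\R[x][t]$. All degrees below are degrees in $t$. For $v\in\R(x)^n$, let $\partial_v=\sum_iv_i\partial_{x_i}$ act on the coefficients of such polynomials. Call $b$ \emph{detecting} if $\deg b(t)\geq1$ and $\partial_vb(t)\neq0$ for all $v\neq0$. Call it \emph{strongly detecting} if $\deg\partial_vb(t)\geq2n$ for all $v\neq0$. The second property implies the first. It says that the polynomial map
\[
\Theta_b=(\cL_f^jb)_{j\geq2n},
\]
which has finitely many nonzero entries, has a Jacobian of generic rank $n$.

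If $b$ is detecting and $c\in\R[x]$, then $c+b^M$ is strongly detecting for all large $M$. Indeed, $\partial_v(b(t)^M)$ has degree at least $M-1$, while $\deg\partial_vc(t)\leq\deg c(t)$.

Since $f\neq0$, we may renumber the coordinates so that $\delta=\deg x_1(t)\geq1$. Take $M>\max_j\deg x_j(t)$, and set
\[
b=x_n+\sum_{j=1}^{n-1}x_j\,x_1^{(n-j)M}.
\]
Then $\deg b(t)=((n-1)M+1)\delta$, and $(\partial_{x_j}b)(t)$ has degree $(n-j)M\delta$ for every $j$. By the chain rule,
\[
\partial_vb(t)=\sum_{j=1}^n(\partial_{x_j}b)(t)\;\partial_vx_j(t).
\]
Here $\partial_vx_j(t)$ has degree less than $M$ and constant term $v_j$. If $v\neq0$, some term of the sum is nonzero, and the nonzero terms have distinct degrees. So $b$ is detecting.

Now put $\tilde x_j=x_j+b^{M'}$ for $j<n$, and then $\tilde x_n=b+\tilde x_1^{M''}$, with $M'$ and then $M''$ large. The map $\phi:x\mapsto\tilde x$ is tame, and every $\tilde x_j$ is strongly detecting. From now on we work in these coordinates, and write $x$ and $f$ for $\tilde x$ and $\phi_*f$.

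\step{Lifts in these coordinates.} Let $F\in\cW_{n+k}$ be a lift of $f$ by $p$, with $k\leq n$. In Lemma~\ref{lem:block}, let $\zeta$ be the first block that contains a state variable, say $x_i$. Let $u\in\R^l$ collect the variables of the earlier blocks. These are all added variables, so $l\leq k$, and they form an autonomous subsystem.

We have $\dot\zeta=A\zeta+g(u)$, so the $j$th derivative of $\zeta$ is $A^j\zeta$ plus a polynomial in $u$. Let $\chi$ be the characteristic polynomial of $A$, which has degree at most $2n$. By the Cayley--Hamilton theorem, $\chi(d/dt)\,x_i$ is a polynomial in $u$ along every trajectory of $F$. Along the trajectories starting on the graph of $p$, we also have $(d/dt)^Jx_i=0$ for some fixed $J$, since $f\in\cN_n$. The greatest common divisor of $\chi(X)$ and $X^J$ divides $X^{2n}$. So along these trajectories, every derivative of $x_i$ of order at least $2n$ is a fixed polynomial in $u$. In other words, there is a polynomial map $\Psi$ with
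\begin{equation}\label{eq:factor}
\Theta_{x_i}(e^{tf}x_0)=\Psi(u(t,x_0))\qquad\text{for all }x_0\in\R^n,\ t\geq0,
\end{equation}
where $u(t,x_0)$ is the $u$-component of $e^{tF}(x_0,p(x_0))$.

At $t=0$, this factors a map of generic rank $n$ through $\R^l$. Hence $l=k=n$, the vector $u$ consists of all the added variables, and $\Theta_{x_i}=\Psi\circ p$. Equation~\eqref{eq:factor} becomes
\[
\Psi\big(p(e^{tf}x_0)\big)=\Psi\big(u(t,x_0)\big).
\]
For $x_0$ in a nonempty open set, $\Theta_{x_i}$ has rank $n$ at $x_0$, so $\Psi$ is injective near $p(x_0)$. For these $x_0$ and small $t\geq0$ we get $u(t,x_0)=p(e^{tf}x_0)$. Both sides are real-analytic on $\R\times\R^n$, so they agree everywhere, and the lift is invariant. \qed

\end{document}
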